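# Points of smoothness of the minimum time function for systems with control in a ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time minimization is considered for smooth control-affine systems with at least two independent controls, ranging over a Euclidean ball. Suppose that the controlled fields and the brackets of length two span the tangent space. Among the targets whose nearly optimal trajectories stay in a compact set, the minimum time from any initial point is then $C^\infty$ on an open dense subset. For almost every initial point, the remaining targets have Hausdorff codimension at least one. Nothing is assumed about the extremals. The bracket condition cannot be dropped: a polynomial system on $\mathbb R^4$ with control on the disk has a minimum time function that is nowhere $C^1$ in an open set.

## I. Introduction

This paper deals with the regularity of the minimum time function of a control-affine system whose control lies in a ball. Bounded thrust transfers in the two and three-body problems are the standard examples.

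The maximized Hamiltonian of such a system is singular along a submanifold, where extremals may switch. The simplest switchings were described by Agrachev and Biolo [2] and by Caillau, Féjoz, Orieux and Roussarie [8], and a degenerate case by Orieux and Roussarie [16]. Local optimality of broken extremals is studied in [3], [9], and for piecewise regular extremals in [5]. In dimension four, Caillau and Orieux [9] also consider the final time along the extremals close to a broken one. Under transversality and disconjugacy assumptions they obtain piecewise $C^1$ regularity. This final time is only an upper bound for the value function, so the regularity of the value function itself is left open.

The model for a global answer is Agrachev's theorem [1], which builds on work of Rifford and Trélat [17]: a complete sub-Riemannian distance is smooth on an open dense set. Barilari and Boarotto [7] extended it to systems with drift and quadratic cost. Both proofs use the smoothness of the normal extremal flow, which is lost here. The classical semiconcavity theory [10] relies on controllability assumptions that mechanical systems do not satisfy.

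We prove the analogue of Agrachev's theorem for minimum time (Theorem 2). It holds in any dimension, under a step two bracket condition weaker than the standing assumption of [9], on the set of targets whose nearly optimal trajectories stay in a compact set. Abnormal minimizers, conjugate points and degenerate singularities of the flow are all allowed. For almost every initial point, the singular support has codimension at least one, as for a Riemannian distance. The first step is to show that every minimizer has a lift that avoids the degenerate singularities (Theorem 3).

In [1] and [7] no bound on the step is needed. For minimum time the situation is different. Theorem 4 gives a polynomial system on $\mathbb R^4$ whose value function has dense singularities in an open set, although the assumption of [9] fails at only one point of each minimizer involved. Earlier examples exhibit value functions that are not subanalytic [14], or a chaotic synthesis with a $C^1$ value function [19].

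## II. The smooth theory

Let $M$ be a smooth manifold of dimension $n$. Let $F_0,\dots,F_m$ be smooth vector fields, with $m\ge2$ and $F_1,\dots,F_m$ everywhere independent. Consider
$$\dot x=F_0(x)+\sum_{i=1}^m u_iF_i(x),\qquad |u|\le1. \tag{1}$$
The value function $S_{x_0}(x_f)$ is the infimum of the durations of the trajectories from $x_0$ to $x_f$. A trajectory of positive duration that realizes it is a *minimizer*. For $z=(x,p)\in T^*M$ put
$$F_{ij}=[F_i,F_j],\quad H_i=\langle p,F_i\rangle,\quad H_{ij}=\langle p,F_{ij}\rangle,\quad h=(H_1,\dots,H_m),\quad H=H_0+|h|.$$

An *extremal lift* of a trajectory is a solution, with $p\ne0$, of the Hamiltonian system of $H_0+\langle u(t),h\rangle$ that satisfies $\langle h,u\rangle=|h|$ almost everywhere. The function $H$ is constant along it. By the maximum principle, every minimizer has a lift with $H\ge0$.

Outside $\Sigma=\{h=0\}$ one has $u=h/|h|$, and the extremal flow is smooth. If all lifts of minimizers are normal ($H>0$) and avoid $\Sigma$, points of smoothness of $S_{x_0}$ are found by applying Sard's theorem to the exponential map. In general an extremal may reach $\Sigma$ and stay there or branch, so there is no exponential map to start from.

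## III. Setting

Our assumption is
$$\operatorname{span}\{F_i(x),\ 1\le i\le m;\ \ F_{ij}(x),\ 0\le i<j\le m\}=T_xM,\qquad x\in M. \tag{A}$$
For $n=4$ and $m=2$, it follows from the assumption of [9],
$$\det(F_1,F_2,F_{01},F_{02})\ne0. \tag{A1}$$

Along any solution of the adjoint equation,
$$\dot h=a+\Omega u,\qquad a_j=H_{0j},\quad \Omega_{ji}=H_{ij},$$
and $\Omega$ is skew-symmetric. Set
$$\Sigma_-=\{z\in\Sigma:\ a+\Omega u\ne0\text{ for all }|u|\le1\}.$$
This set is open in $\Sigma$. For $m=2$ it is given by $H_{12}^2<H_{01}^2+H_{02}^2$, as in [9]. By convex separation, near a point of $\Sigma_-$ there is a fixed vector $e$ such that
$$\tfrac{d}{dt}\langle e,h\rangle\ge1\quad\text{whatever the control.} \tag{2}$$
We recall the following result.

**Theorem 1** ([2, Theorem 3.4]). *Let $\bar z\in\Sigma_-$. In a neighbourhood of $\bar z$, exactly one extremal passes through each point, and it depends continuously on that point. The control of the extremal through $\bar z$ has one-sided limits $u_\pm\in S^{m-1}$ at $\bar z$, with $a+\Omega u_\pm=\pm d\,u_\pm$ for some $d>0$.*

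**Definition 1.** A *contact time* of an extremal is a time at which it lies in $\Sigma$. The extremal is *simple* if it lies in $\Sigma_-$ at all its contact times.

A simple extremal on a compact interval has finitely many contact times, and it is determined by any one of its points.

**Definition 2.** The set $\mathcal R_{x_0}$ consists of the reachable points $x_f\ne x_0$ with the following property. There are $\tau>S_{x_0}(x_f)$ and a neighbourhood $V$ of $x_f$ such that the trajectories from $x_0$ to $V$ of duration less than $\tau$ stay in a fixed compact set.

If reachable sets in bounded time are relatively compact, $\mathcal R_{x_0}$ is the whole reachable set minus $x_0$.

**Theorem 2.** *Assume (A). For every $x_0\in M$ there are open subsets $\mathcal G\subset\mathcal O$ of $M$, contained in $\mathcal R_{x_0}$, such that:*

*(i) $S_{x_0}$ is locally semiconcave on $\mathcal O$, and $\mathcal R_{x_0}\setminus\mathcal O$ has Hausdorff dimension at most $n-1$;*

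*(ii) $\mathcal G$ is dense in $\mathcal R_{x_0}$, and $S_{x_0}$ is $C^\infty$ on $\mathcal G$. Each point of $\mathcal G$ is reached by a unique minimizer, which can be extended as a minimizer.*

*For almost every $x_0$, moreover:*

*(iii) $\mathcal R_{x_0}\setminus\mathcal G$ has Hausdorff dimension at most $n-1$. The endpoints of the minimizers from $x_0$ whose control is not smooth form a set of dimension at most $n-m+1$.*

In particular the cut locus is nowhere dense in $\mathcal R_{x_0}$. The proof rests on the next statement.

**Theorem 3.** *Assume (A). Every minimizer has a simple extremal lift.*

**Example.** Condition (A) holds for $\ddot q=f(q,\dot q)+\varepsilon u$, with $q$ in an open subset of $\mathbb R^m$. This covers the planar and spatial Kepler and circular restricted three-body problems. There, $\mathcal R_{x_0}$ omits only the reachable targets for which nearly optimal trajectories approach a collision.

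**Theorem 4.** *There are a polynomial system (1) on $\mathbb R^4$, with $m=2$, and nonempty open sets $V_+,V_-$ such that, for every $x_0\in V_+$:*

*(i) $V_-\subset\mathcal R_{x_0}$, and $S_{x_0}$ is continuous on $V_-$ but fails to be differentiable on a dense subset of $V_-$;*

*(ii) every minimizer from $x_0$ to a point of $V_-$ passes through the origin. At all its other points the control is smooth, $|u|=1$, and (A1) holds.*

## IV. Proof of Theorem 3

Fix a minimizer $(x,u)$ on $[0,t_f]$. On the same interval, consider the system
$$\dot x^0=w_0,\qquad \dot x=\sum_{i=0}^m w_iF_i(x),\qquad (x^0,x)(0)=(0,x_0).$$
Call a bounded control $\mathbf w=(w_0,w)$ *admissible* if $|w|\le w_0$. After reparametrization it gives a trajectory of (1) of duration $x^0(t_f)$.

Let $E(\mathbf w)\in\mathbb R^{1+n}$ be the endpoint, in a product chart centred at $(t_f,x(t_f))$. Thus $E(\mathbf u)=0$ for $\mathbf u=(1,u)$. By optimality, the endpoints of admissible controls do not cover a neighbourhood of $0$.

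Let $G_i(t)$ be the $i$-th field of this system, pushed to time $t_f$ by the flow of $\mathbf u$. These fields and their space derivatives are Lipschitz in $t$. With all fields evaluated at $0$, the variation formula [6] gives
$$E(\mathbf u+\mathbf v)=\sum_i\int v_iG_i\,dt+\sum_{i,j}\iint_{s<t}v_i(s)v_j(t)\,DG_j(t)G_i(s)\,ds\,dt+O(\|\mathbf v\|_{L^1}^3). \tag{3}$$
Write $dE\,\mathbf v$ for the linear term.

A covector $\lambda=(-c,p_f)$ at $0$ determines a solution $p(t)$ of the adjoint equation. It therefore determines Lipschitz functions $h_\lambda(t)$ and $\varphi_\lambda(t)=c-H_0(x(t),p(t))$, both linear in $\lambda$, and
$$\langle\lambda,dE\,\mathbf v\rangle=\int\big(\langle h_\lambda,v\rangle-\varphi_\lambda v_0\big)\,dt.$$

Let $\xi=(\alpha,b)\in\mathbb R\times\mathbb R^m$ act by $\xi(w_0,w)=(\alpha w_0+\langle b,w\rangle,\ \alpha w+w_0b)$. Then $e^\xi$ is a dilation composed with a Lorentz boost, so $e^{\xi(\cdot)}\mathbf u$ is admissible for every bounded $\xi(\cdot)$. Let $\Pi$ be the annihilator of all the vectors $dE(\xi\mathbf u)$. Then
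$$\lambda\in\Pi\iff h_\lambda=\varphi_\lambda u\ \text{ and }\ \langle h_\lambda,u\rangle=\varphi_\lambda\ \text{ a.e.} \tag{4}$$
In particular $|h_\lambda|=|\varphi_\lambda|$ on $\Pi$, and an element of $\Pi$ with $p=0$ is zero.

Let $K$ be the convex cone generated by the vectors $dE(\mathbf w-\mathbf u)$, with $\mathbf w$ admissible. Its polar cone is
$$\mathcal C=\{\lambda\in\Pi:\varphi_\lambda\ge0\}.$$
The nonzero elements of $\mathcal C$ are exactly the extremal lifts, with $c=H$. The next two lemmas are proved at the end of the section.

**Lemma 1.** *Let $\lambda\in\mathcal C\setminus\{0\}$ and $\mu\in\Pi$. Suppose that $\varphi_\mu>0$ at the contact times where $\lambda$ is not in $\Sigma_-$, and that $\varphi_\mu\ge0$ at the contact times equal to $0$ or $t_f$. Then $\lambda+\varepsilon\mu$ is a simple lift for all small $\varepsilon>0$.*

**Lemma 2.** *If an extremal lies in $\Sigma\setminus\Sigma_-$ at time $t_1$, then $h(t)=O(|t-t_1|^{4/3})$.*

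Choose $\hat\lambda\ne0$ in the relative interior of $\mathcal C$, and let $L=\operatorname{span}\mathcal C$. Since $\hat\lambda\pm\lambda\in\mathcal C$ for small $\lambda\in L$,
$$|h_\lambda(t)|\le C|\lambda|\,|h_{\hat\lambda}(t)|,\qquad\lambda\in L. \tag{5}$$
Let $Z$ be the compact set of contact times at which $\hat\lambda$ is not in $\Sigma_-$. We assume $Z\neq\emptyset$ and show that the endpoints cover a neighbourhood of $0$. The argument is a version of the open mapping proof of the Goh condition [6, Ch. 20], carried out at a single instant and on the boundary of the control set.

**Step 1: balancing the contact times.** By (5), no $\mu\in\Pi$ satisfies the hypotheses of Lemma 1 for $\hat\lambda$. Consider on $\Pi$ the linear forms $\mu\mapsto\varphi_\mu(t)$. Take the convex hull of those with $t\in Z$, and add the cone generated by those for which $t\in\{0,t_f\}$ is a contact time. This is a closed convex set, and by separation it must contain $0$.

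Hence there are distinct contact times $t_1,\dots,t_l$ with $t_1\in Z$, and positive weights $\theta_i$ with $\theta_1=1$, such that
$$\sum_i\theta_i\,\varphi_\mu(t_i)=0,\qquad\mu\in\Pi. \tag{6}$$

The space $\Pi^\perp$ is finite dimensional. So $\xi\mapsto dE(\xi\mathbf u)$ has a linear right inverse $\Xi$ on $\Pi^\perp$ whose values vanish in a fixed neighbourhood of the $t_i$.

**Step 2: a family of variations.** Let $0<\tau\le\delta\le1$, with $\tau$ small. In this step the constants do not depend on $\tau$ or $\delta$.

Let $I=[t_*,t_*+\tau]\subset[0,t_f]$ have $t_1$ as an endpoint, and let $e$ be the mean of $u$ on $I$. Let $D$ be the linear map equal to $\delta/2$ on a line containing $e$, and to $\sqrt\delta/2$ on its orthogonal complement. Since $(1-\delta/2)^2+\delta/4\le1$, we have $|(1-\delta)e+Dw|\le1$ whenever $|w|\le1$.

We use loops $\zeta:[0,1]\to\mathbb R^m$ with $\zeta(0)=\zeta(1)=0$, $\int\zeta=0$ and $|\dot\zeta|\le1$. Their area $\frac12\int\zeta\wedge d\zeta$ can be prescribed, continuously, in a fixed ball of $\Lambda^2\mathbb R^m$. Indeed, concatenate one small loop of zero mean in each coordinate plane, and rescale one of its two components. As $\|(\Lambda^2D)^{-1}\|\le4\delta^{-3/2}$, the area $B$ of $D\zeta$ can be prescribed in a ball of radius proportional to $\delta^{3/2}$.

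Modify $\mathbf u$ in three ways, on disjoint sets.

1. On $I$, replace $u$ by $(1-\delta)e+D\dot\zeta((t-t_*)/\tau)$.
2. For $i\ge2$, replace $u$ by $0$ on an interval of length $\theta_i\delta\tau$ with endpoint $t_i$.
3. Let $\Delta$ be the image under $dE$ of these two modifications, and $\Delta'$ its orthogonal projection on $\Pi^\perp$. Apply $e^{\xi}$ with $\xi=-\Xi\Delta'$.

We first estimate the linear term of (3). The first modification has integral $-\delta\tau e$, so $\Delta=O(\delta\tau)$. By (4) and (6), for unit $\mu\in\Pi$,
$$\langle\mu,\Delta\rangle=-\delta\tau\sum_i\theta_i\varphi_\mu(t_i)+O(\tau^2)=O(\tau^2).$$
Thus $\Delta-\Delta'=O(\tau^2)$. For unit $\lambda\in L$, (5) and Lemma 2 give $\langle\lambda,\Delta\rangle=O(\tau^{7/3}+\delta^2\tau^2)$, while $\langle\lambda,\Delta'\rangle=0$. The full linear term is $\Delta-\Delta'+O(\delta^2\tau^2)$.

We turn to the quadratic term. The last two modifications have $L^1$ norm $O(\delta\tau)$. The integral of the first one against a Lipschitz function is also $O(\delta\tau)$. So everything outside $I\times I$ contributes $O(\delta^2\tau^2)$.

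On $I$, the primitive of the first modification is
$$Y(t_*+\tau s)=W(t_*+\tau s)+\tau\big(D\zeta(s)-\delta se\big),\qquad W(t)=\int_{t_*}^t(e-u).$$
Freeze the fields at $t_1$. The contribution of $I\times I$ is then
$$\sum_{i<j}\tfrac12\int_I(Y_i\,dY_j-Y_j\,dY_i)\;[G_i,G_j](t_1)+O(\delta^2\tau^2+\tau^3).$$

Take a unit $\lambda\in L$, with $a$ and $\Omega$ evaluated at $t_1$. By (5) and Lemma 2, $\int_{t_*}^t(a+\Omega u)=O(\tau^{4/3})$ on $I$. Therefore
$$a+\Omega e=O(\tau^{1/3}),\qquad \Omega W=O(\tau^{4/3}). \tag{7}$$
The function $W$ vanishes at both ends of $I$. After an integration by parts, the terms containing $W$ thus contribute $O(\tau^{7/3})$ to the pairing with $\lambda$. The cross terms between $D\zeta$ and $\delta se$ vanish, because $\int\zeta=0$.

Altogether, the modified control $\mathbf w$ satisfies $E(\mathbf w)=O(\tau^2)$ and, for unit $\lambda\in L$,
$$\langle\lambda,E(\mathbf w)\rangle=\tau^2\sum_{i<j}B_{ij}H_{ij}(t_1)+O(\delta^2\tau^2+\tau^{7/3}).$$

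The map $\lambda\mapsto\Omega(t_1)$ is injective on $L$. Indeed $h_\lambda(t_1)=0$, and $\Omega=0$ forces $a=0$ by (7), so $p=0$ by (A). Hence there are constants $c_0,C$ with the following property. For $\omega\in L$ with $|\omega|\le c_0\delta^{3/2}$, we can choose the loop continuously in $\omega$ so that
$$\tau^{-2}E(\mathbf w)=\omega+r,\qquad |r|\le C,\qquad |r_L|\le C(\delta^2+\tau^{1/3}).$$
Here $r_L$ is the component of $r$ along $L$ in $\mathbb R^{1+n}=L^\perp\oplus L$.

**Step 3: openness.** Fix $\delta$ such that $(C+2)\delta^2\le c_0\delta^{3/2}/2$. Choose a simplex $T\subset L^\perp$ containing the ball of radius $C+3$. Since $L^\perp\subset\overline K$, its vertices are within $\delta^2$ of vectors $k_j=\kappa_j\,dE(\mathbf w_j-\mathbf u)$, with $\kappa_j\ge0$ and $\mathbf w_j$ admissible.

For $\sigma\in T$ with barycentric coordinates $\beta_j$, replace $\mathbf w$ by
$$\mathbf w+\tau^2\sum_j\beta_j\kappa_j(\mathbf w_j-\mathbf w).$$
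For small $\tau$ this control is admissible, and the endpoint moves by $\tau^2\sum\beta_jk_j+o(\tau^2)$. So for small $\tau$,
$$\tau^{-2}E=\sigma+\omega+r'(\sigma,\omega),\qquad |r'|\le C+2,\qquad |r'_L|\le c_0\delta^{3/2}/2,$$
with $r'$ continuous.

For every small $y\in\mathbb R^{1+n}$, the map $y-r'$ sends $T\times\{|\omega|\le c_0\delta^{3/2}\}$ into itself. At a fixed point, $E=\tau^2y$. This contradicts optimality. Hence $Z=\emptyset$, and $\hat\lambda$ is simple. ∎

*Proof of Lemma 1.* Put $\varphi=\varphi_\lambda+\varepsilon\varphi_\mu$. It is positive on a fixed open neighbourhood of the contact times where $\lambda\notin\Sigma_-$. Only finitely many contact times lie outside this neighbourhood. Surround each of them by a small interval of $[0,t_f]$. For small $\varepsilon$, $\varphi$ is positive outside these intervals.

In each interval, $\varphi$ has at most one zero, by (2) and because $|h|=|\varphi|$. It is positive at both ends, except possibly at an end $0$ or $t_f$, where it is nonnegative. Hence $\varphi\ge0$. The contact points of the new lift are close to points of $\Sigma_-$, so they belong to $\Sigma_-$. ∎

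*Proof of Lemma 2.* Take $t_1=0$, and choose $|u_0|\le1$ with $a+\Omega u_0=0$ at that time. Then $\dot h=\Omega(0)(u-u_0)+O(|t|)$. Put $g=|h|-\langle u_0,h\rangle$. By skew-symmetry, $\dot g=\langle u-u_0,\dot h\rangle=O(|t|)$ almost everywhere. So
$$\tfrac12|h|\,|u-u_0|^2\le g=O(t^2).$$
Hence $|h|^{1/2}|\dot h|=O(|t|)$, and $|h|^{3/2}=O(t^2)$. ∎

## V. Regularity of the value function

Let $\mathcal D$ be the set of $(t,z_0)$, $t>0$, such that a simple extremal $z(\cdot,z_0)$ starts from $z_0$ and is defined on $[0,t]$. The next lemma extends the stratification of [8] to any dimension.

**Lemma 3.** *A point of $\mathcal D$ with $N$ contact times has a neighbourhood in $\mathbb R\times T^*M$, contained in $\mathcal D$, on which there are at most $N$ contact times. On the subset where there are exactly $N$, the point $z(t,z_0)$ is the restriction of a smooth function of $(t,z_0)$, and the contact times are restrictions of smooth functions of $z_0$.*

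*Proof.* The first claim follows from Theorem 1 and (2).

Near $\bar z\in\Sigma_-$ take coordinates $(h,w)$, and blow up as in [2], [8] by setting $h=\rho u$ and $dt=\rho\,ds$. We get the smooth system
$$\rho'=\rho\langle a,u\rangle,\qquad u'=a+\Omega u-\langle a,u\rangle u,\qquad w'=O(\rho).$$
At $\rho=0$, $u=u_+$, the eigenvalue in the direction of $\rho$ is $d>0$. Along the sphere, the linearization is a skew-symmetric map minus $d$ times the identity. So $\{\rho=0,\ u=u_+(w)\}$ is a smooth, normally hyperbolic manifold of equilibria.

Its one-dimensional unstable manifolds form a $C^r$ family near it, for every $r$ [12, Theorem 9.1]. By invariance under the flow, the family is $C^\infty$. On each of them $\rho$ is a coordinate, and $d\rho/dt=\langle a,u\rangle>0$.

Hence there is a smooth map $Z_+(t,\zeta)$, defined near $(0,\bar z)$ in $\mathbb R\times\Sigma_-$, which for $t\ge0$ is the extremal leaving $\zeta$. In the same way we get a smooth map $Z_-$ for $t\le0$. It is an immersion, because $Z_-(0,\zeta)=\zeta$ and $\partial_th\ne0$. Let $z\mapsto(-\theta(z),\zeta(z))$ be a smooth local left inverse of $Z_-$.

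An extremal that starts from $z$ near $\bar z$ and meets $\Sigma$ within a short time $t\ge0$ does so at time $\theta(z)$. It ends at $Z_+(t-\theta(z),\zeta(z))$. Composing $N$ such maps with the smooth flow outside $\Sigma$ proves the lemma. ∎

Thus $\mathcal D$ is a countable union of sets on which the flow is the restriction of a smooth map. In particular, the flow does not increase Hausdorff dimension.

Fix $x_0$, and write $S=S_{x_0}$ and $\mathcal R=\mathcal R_{x_0}$. For $(t,x_0,p_0)\in\mathcal D$ with $|p_0|=1$, let $\exp(t,p_0)$ be the projection of $z(t,x_0,p_0)$ to $M$. Its domain is open in $\mathbb R\times S^{n-1}$.

Call a minimizer *regular* if no nonzero element of its space $\Pi$ has $c=0$. Equivalently, the $M$-component of $\xi\mapsto E(e^\xi\mathbf u)$ is a submersion at $0$. In that case $\Pi$ is a line. So the lift is unique up to a positive factor, and it is simple and normal.

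By Filippov's theorem, every point of $\mathcal R$ is reached by a minimizer. Let $\mathcal O$ be the set of points of $\mathcal R$ all of whose minimizers are regular. Let $\mathcal G$ be the set of points of $\mathcal O$ near which $S$ is smooth.

*Proof of Theorem 2(i).* Consider a minimizer that is not regular, with a simple lift $\lambda$. One of three cases occurs.

- $H(x_0,p_0)=0$. Then $p_0$ lies on the quadric $H_0^2=|h|^2$, which is a proper subset of the fibre since $m\ge2$.
- One of $0$ and $t_f$ is a contact time. Then $h(x_0,p_0)=0$, or by Lemma 3 the pair $(t_f,p_0)$ lies on one of countably many smooth graphs over $p_0$.
- Neither holds. Take $\mu\in\Pi\setminus\{0\}$ with $c=0$. It is independent of $\lambda$. By Lemma 1, the covectors $\lambda+\varepsilon\mu$ are simple lifts of the same trajectory for small $\varepsilon>0$. Their initial covectors form a segment that is not radial, so it meets a rational hyperplane of the fibre. (This device comes from [1].)

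In every case, the endpoint lies in the image under $\exp$ of a fixed set of dimension at most $n-1$. This bounds the dimension of $\mathcal R\setminus\mathcal O$.

Now let $x_f\in\mathcal O$, and rescale all controls to $[0,1]$. For a minimizer $\mathbf u$, choose $\xi_1,\dots,\xi_n$ so that the $M$-component of $s\mapsto E(e^{\sum s_i\xi_i}\mathbf u)$ is a local diffeomorphism. Invert it and take the time component. This gives a smooth function $\psi\ge S$ near $x_f$, with equality at $x_f$. The same $\xi_i$ serve for all minimizers that are $L^1$-close to $\mathbf u$, with uniform bounds on the domain and on the $C^2$ norm of $\psi$.

Let $x_j\to x_f$. Then $\limsup S(x_j)\le S(x_f)$, so $x_j\in\mathcal R$ for large $j$. Any sequence of minimizers to $x_j$ has a subsequence converging to a minimizer to $x_f$, with weak convergence of the controls. By Theorem 3 the limit control has norm one almost everywhere, so the convergence is strong.

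It follows that $\mathcal O$ is open and that $S$ is continuous on it. Locally, $S$ is touched from above at every point by functions with a uniform $C^2$ bound. So $S$ is locally semiconcave. ∎

*Proof of Theorem 2(ii).* The line $\Pi$ annihilates the tangent space to the graph of $\psi$. So the lift with $H=1$ ends at $d\psi(x_f)$. Let $\mathcal O'$ be the subset of $\mathcal O$ where $S$ is differentiable, which has full measure. At a point of $\mathcal O'$ we have $d\psi=dS$, so the minimizer is unique. Denote by $\zeta(x)=(S(x),p_0(x))$ its duration and its unit initial covector. By the compactness just proved, $\zeta$ is continuous on $\mathcal O'$.

Let $V\subset\mathcal O$ be open and nonempty. Choose $\bar x\in V\cap\mathcal O'$ whose lift has the least number $N$ of contact times. By Lemma 3, the lifts of all nearby points of $\mathcal O'$ have exactly $N$ contact times. So there is a smooth map $\Phi$, from a neighbourhood of $\zeta(\bar x)$ in $\mathbb R\times S^{n-1}$ to $M$, such that
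$$x=\Phi(\zeta(x))\quad\text{for all }x\in\mathcal O'\text{ near }\bar x.$$

By Sard's theorem, one of these points, $x'$, is a regular value of $\Phi$. Near $x'$, the map $\zeta$ agrees on $\mathcal O'$ with a smooth local inverse of $\Phi$. By continuity, $S$ is the first component of this inverse, so $x'\in\mathcal G$. Thus $\mathcal G$ is dense in $\mathcal O$.

By (A) and Krener's theorem [6], the points reachable in short time from any $x_f\in\mathcal R$ form a set with nonempty interior. They belong to $\mathcal R$, so by (i) some of them belong to $\mathcal O$. Hence $\mathcal G$ is dense in $\mathcal R$.

Finally, $H(x,dS)=1$ on $\mathcal G$. The admissible velocities with $\langle dS,\dot x\rangle=1$ define an upper semicontinuous differential inclusion with nonempty compact convex values. Its solutions extend the minimizers. ∎

*Proof of Theorem 2(iii).* Let $\mathcal B\subset M\times M$ be the set of pairs joined by a simple extremal that has a contact time. Such an extremal is determined, up to a positive factor, by its normalized first contact point, its first contact time and its duration. Its initial point depends smoothly on the first two, through $Z_-$. Therefore
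$$\dim\mathcal B\le(2n-m-1)+2.$$
By [11, 2.10.25], for almost every $x_0$ the slice $\mathcal B_{x_0}$ has dimension at most $n-m+1\le n-1$. By Theorem 3 it contains the endpoints of all minimizers with nonsmooth control.

On the open set of $(t,p_0)$ without contact time, $\exp$ is $C^\infty$. Its critical values there have dimension at most $n-1$ [11, 3.4.3]. So does $\mathcal O\setminus\mathcal O'$, by semiconcavity [10, Ch. 4]. A point of $\mathcal O'$ that is neither in $\mathcal B_{x_0}$ nor such a critical value belongs to $\mathcal G$, by the argument of (ii) with $N=0$. Together with (i), this completes the proof. ∎

## VI. Proof of Theorem 4

The notation of this section is independent of that of Sections IV and V. After a blow-up of the origin, our minimizers will follow a hyperbolic attractor, one of whose periodic orbits is not optimal. A continuous family of minimizers would contain one that follows this orbit, so no such family exists.

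### A. A feedback with a hyperbolic attractor

We use the Plykin attractor [13, §§17.2, 18.1, 18.3]. It is a mixing hyperbolic attractor $\Lambda$ of an orientation preserving diffeomorphism $P$ of the plane, with one-dimensional bundles $E^s$ and $E^u$. We need two standard facts.

- The stable set of each periodic orbit of $\Lambda$ meets every nontrivial unstable arc.
- For every small $\beta>0$ there is $\alpha>0$ such that each two-sided $\alpha$-pseudo-orbit within $\alpha$ of $\Lambda$ is $\beta$-shadowed by exactly one orbit of $\Lambda$.

Write $Y=(y,\eta)\in\mathbb R^2\times\mathbb R$, $y=re^{i\sigma}$, $y^\perp=iy$, and
$$\Gamma(Y)u=\big(u,\ (r^2-1)\langle y^\perp,u\rangle\big).$$
On $\{r>3/4\}$ we use the coordinates $\sigma$ and $v=(\eta,\nu)$, where $\nu=r^4-r^2$. Every solution of $Y'=\Gamma u$ satisfies $d\eta=\nu\,d\sigma$.

**Lemma 4.** *After a linear conjugation of $P$, there is a smooth $b:\{r>3/4\}\to S^1$ with the following properties. The angle $\sigma$ increases along the flow $\phi_s$ of $X=\Gamma b$, and the return map to $\{\sigma=0\}$ equals $P$ near $\Lambda$. On the resulting attractor $\mathcal A$ of $X$:*

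*(a) during each turn, $y$ runs along two arcs of circles centred at $0$, with different radii;*

*(b) there is a periodic orbit $\gamma$, with unstable exponent $\chi$, such that $\lambda=2\chi$ exceeds the exponential growth rate $\chi^+$ of $\sup_{\mathcal A}\|D\phi_s\|$;*

*(c) $\lambda|\langle y,b\rangle|<1$.*

*Proof.* We first realize $P$ as the period map of a smooth periodic equation $\ddot\eta=g(t,\eta,\dot\eta)$. General results of this kind are in [4]. The period has three parts.

In the first part, $g$ is zero, then a function of $t$ alone with integral $1$, then zero again. It then passes to $-\eta$ through functions $-k(t)\eta$. In the third part it passes back from $-\eta$ to $0$. These two parts act on $v=(\eta,\dot\eta)$ by orientation preserving affine maps $A_1$ and $A_3$.

On a large disk, $A_3^{-1}PA_1^{-1}$ agrees with the end of a compactly supported isotopy starting from the identity. It is therefore a finite composition of maps $\Psi$ that are as $C^1$-close to the identity as we wish. The second part realizes each $\Psi$ in time $2\pi$, as follows.

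Write the forced oscillator as $\dot v=Jv+we_2$. Take a nonzero bump function $\vartheta\ge0$ supported in $(0,2\pi)$, and put $W(t)=\int_0^t\vartheta\,e^{-sJ}e_2e_2^Te^{sJ}ds$. The input $w=\vartheta\,e_2^Te^{tJ}W(2\pi)^{-1}(\Psi(v_0)-v_0)$ gives
$$v(t)=e^{tJ}\big(v_0+W(t)W(2\pi)^{-1}(\Psi(v_0)-v_0)\big).$$
This is a diffeomorphism in $v_0$ for each $t$, so $w$ is a smooth function of $(t,v)$.

Now rescale the period to $2\pi$, and multiply $\eta$ by a small constant. Let $b$ be the unit vector along which $d\sigma>0$ and $d\nu=g(\sigma,\eta,\nu)\,d\sigma$. The two intervals where $g=0$ give (a).

Since $E^u$ is a line, $\chi^+$ is the largest average of a continuous function over the invariant probability measures. Periodic measures are dense among these [18], which gives (b).

As the small constant tends to $0$, the return times tend to $2\pi$, so $\chi^+$ stays bounded. Meanwhile $\langle y,b\rangle\to0$ on $\mathcal A$. This gives (c). ∎

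### B. The system and its minimizers

Let $\mathcal L(Y,u)$ be polynomial in $Y$, affine in $u$, and nonnegative for $|u|\le1$. For every large even $N$, the function $\ell=R^N\mathcal L(q/R,\xi/R^4,u)$ is a polynomial in $(R,q,\xi)\in\mathbb R\times\mathbb R^2\times\mathbb R$, nonnegative for $|u|\le1$. With $\varepsilon=\lambda/(N+1)$, the system is
$$\dot R=-\varepsilon(1-\ell),\qquad\dot q=u,\qquad\dot\xi=(|q|^2-R^2)\langle q^\perp,u\rangle. \tag{8}$$
By the first equation, minimizing time between two points amounts to minimizing the *cost* $\int\ell\,dt$. The involution $\iota(R,q,\xi)=(-R,-q,\xi)$, combined with time reversal, preserves trajectories.

For $R>0$ put $Y=(q/R,\xi/R^4)$ and $\varrho=R^N$, and define a time $s$ by $dR/ds=-\varepsilon R$. As long as $\ell<1$,
$$Y'=\frac{\Gamma u}{1-\varrho\mathcal L}+\varepsilon(y,4\eta),\qquad\varrho'=-(\lambda-\varepsilon)\varrho,\qquad\text{cost}=R(0)^{N+1}\int\frac{e^{-\lambda s}\mathcal L}{1-\varrho\mathcal L}\,ds. \tag{9}$$

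Following Mañé's way of attaching a Lagrangian to a vector field [15], set
$$\mathcal L_0=r^2(1-\langle b,u\rangle)\ \ge\ \tfrac12r^2|u-b|^2.$$
Fix a compact neighbourhood $\mathcal K\subset\{r>3/4\}$ of $\mathcal A$. We say that (8) is *$\delta$-close* to a function $\mathcal L_1$ if $\varepsilon\le\delta$ and $\|\mathcal L-\mathcal L_1\|_{C^3}\le\delta$ on $\mathcal K\times\{|u|\le1\}$.

We only consider endpoints with $Y\in\mathcal K$ and $|R|\le R_0$. Here $R_0$ is chosen after the system. It is so small that $R_0^N\le\delta$, and that trajectories of duration at most $5R_0/\varepsilon$ from these points stay in a compact set.

A *multiplier* of a trajectory of (9) is a pair $(p^0,p(\cdot))$, with $p^0$ constant, such that
$$p'=\lambda p-\partial_Y\mathcal H,\qquad\langle\partial_u\mathcal H,u^\perp\rangle=0,\qquad\text{where }\ \mathcal H=\frac{p^0\mathcal L+\langle p,\Gamma u\rangle}{1-\varrho\mathcal L}+\varepsilon\langle p,(y,4\eta)\rangle.$$
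Let $s_1$ be a time in which every orbit of $\mathcal A$ makes two turns.

**Lemma 5.** *For every $\beta>0$ there are $\delta>0$ and a compact neighbourhood $\mathcal V$ of $\mathcal A$ with the following property. Let (8) be $\delta$-close to $\mathcal L_0$, and let $x,x'$ be points with $0<R\le R_0$ and $Y\in\mathcal V$.*

*(a) Minimizers from $x$ to $0$ exist, and along them $Y$ stays within $\beta$ of $\mathcal A$. Every minimizer from $x$ to $\iota x'$ passes through $0$.*

*(b) On any interval of length $s_1$, every multiplier of a minimizer from $x$ to $0$ satisfies $|p|\le\beta|p^0|$.*

*Proof.* Let $\mathcal U\subset\mathcal K$ be a small open neighbourhood of $\mathcal A$. Choose $\mathcal V$ and $s_0\ge s_1$ such that $\phi_{[0,s_0]}(\mathcal V)\subset\mathcal U$ and $\phi_{s_0}(\mathcal V)\subset\operatorname{int}\mathcal V$. For small $\delta$, Gronwall's lemma extends these two inclusions to every trajectory of (9) with $\int|u-b|^2\le\sqrt\delta$. The integral is taken until $s_0$ or the first exit from $\mathcal U$.

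In particular, the feedback $u=b$ steers $x$ to $0$ in time at most $2R/\varepsilon$, with cost at most $C\delta R^{N+1}$. So minimizers exist.

Consider any trajectory from $x$ to $\{R\le0\}$ with cost at most $2C\delta R^{N+1}$. Since $\ell\ge0$ everywhere, its initial piece satisfies $\int|u-b|^2\le C'\delta\le\sqrt\delta$. So it stays in $\mathcal U$ until $s_0$, and is then back in $\mathcal V$.

For a minimizer to $0$ we iterate this. For a minimizer to $\iota x'$ we iterate it at whichever end has the larger $|R|$, using the symmetry. This produces points of the trajectory that tend to $0$, and proves (a).

Suppose that (b) fails along a sequence with $\mathcal U$ shrinking to $\mathcal A$ and $\delta\to0$. Normalize $\max|p|=1$ and pass to the limit. We obtain an orbit of $\mathcal A$, with $u=b$, and a multiplier with $p\ne0$ for $\mathcal H=p^0\mathcal L_0+\langle p,\Gamma u\rangle$.

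The terms in $p^0$ drop out at $u=b$. So $\tilde p=e^{-\lambda s}p$ solves the adjoint equation of $Y'=\Gamma u$, and $\Gamma^T\tilde p=c\,u$ for a scalar $c$. The component $\tilde p_\eta$ is constant, and
$$(\Gamma^T\tilde p)'=\tilde p_\eta\,(4r^2-2)\,u^\perp.$$
Hence $c$ is constant, and on a circular arc of radius $r$ it equals $\tilde p_\eta\,r(4r^2-2)$. By Lemma 4(a), $\tilde p_\eta=c=0$. Thus $p=0$, a contradiction. ∎

By the maximum principle and (b), each minimizer to $0$ has a unique multiplier with $p^0=1$. It satisfies $|p|\le\beta$, and $u$ minimizes $\mathcal H$ over the disk. For small $p$ and $\varrho$, the minimum $K(Y,p,\varrho)$ is attained at a single nondegenerate point of the circle. So the control is smooth, and
$$Y'=\partial_pK,\qquad p'=\lambda p-\partial_YK,\qquad\varrho'=-(\lambda-\varepsilon)\varrho. \tag{10}$$
This vector field depends continuously, in $C^1$, on $\mathcal L\in C^3$ and on $\varepsilon$.

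Let $T(x)=S_x(0)$. By (b) with $p^0=0$, rotating the control on $[0,s_1]$ moves $Y(s_1)$ submersively. So points near $x$ can be steered onto the minimizer at $s_1$. This gives a smooth function $\psi\ge T$ with $\psi(x)=T(x)$. By the first variation formula, $\partial_Y\psi(x)=R^{N+1}p(0)$.

Since $T$ is also lower semicontinuous, it is continuous. Since $p(0)$ determines the minimizer, *$T$ is not differentiable at any point that has two minimizers.*

### C. Absence of continuous families of minimizers

For $\mathcal L=\mathcal L_0$ and $\varepsilon=\varrho=0$,
$$K=r^2-|r^2b-\Gamma^Tp|=\langle p,X\rangle+O(|p|^2).$$
Let $\mathcal P$ be the return map of (10) to $\{\sigma=0\}$ for $\mathcal L=\mathcal L_0$ and $\varepsilon=0$, in the variables $\zeta=(v,p,\varrho)$. At a point $(v,0,0)$ with $v\in\Lambda$ and return time $s$, its differential is block upper triangular. The diagonal blocks are
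$$DP(v),\qquad e^{\lambda s}(D\phi_s)^{-T},\qquad e^{-\lambda s}.$$
By Lemma 4(b), products of the second block are uniformly expanding.

**Lemma 6.** *For small $\beta>0$ the following holds. Let $v\in\Lambda$, and let the maps $\mathcal P_n$ be $\beta$-close to $\mathcal P$ in $C^1$. Let $(\zeta_n)$ and $(\zeta_n')$ solve $\zeta_{n+1}=\mathcal P_n(\zeta_n)$, with each component within $\beta$ of that of $(P^nv,0,0)$. The two sequences coincide in each of these cases:*

- *they are defined for all $n\in\mathbb Z$;*
- *they are defined for $n\ge0$, with $\varrho_0=\varrho_0'$ and $v_0-v_0'\in E^u(v)$.*

*Proof.* Let $d_n=\zeta_n-\zeta_n'$ and $\mu=\sup|d_n|$. Then $d_{n+1}=D\mathcal P(P^nv,0,0)\,d_n+O(\beta\mu)$. Solve for the $\varrho$-component forwards, then for the $p$-component backwards from $+\infty$. Next solve for the $E^u$-component backwards and the $E^s$-component forwards. The forward solutions start from $-\infty$ or from zero initial data. Each step gives a bound $C\beta\mu$, so $\mu=0$ for small $\beta$. ∎

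Fix such a $\beta$, small enough for shadowing and for local unstable manifolds. Let $\alpha$ correspond to $\beta/2$-shadowing. Put
$$V_+=\{0<R<R_0,\ Y\in\operatorname{int}\mathcal V,\ |\sigma|<\sigma_0\},\qquad V_-=\iota V_+.$$
For a minimizer from $V_+$ to $0$, let $\zeta_0$ be the initial value of $(v,p,\varrho)$. For $n\ge1$, let $\zeta_n$ be its value at $\sigma=2\pi n$.

Apply Lemma 5 with a sufficiently small constant, and take $\delta$ and $\sigma_0$ small. Then, for all systems $\delta$-close to $\mathcal L_0$:

- the transition maps $\zeta_n\mapsto\zeta_{n+1}$ are $\beta$-close to $\mathcal P$ in $C^1$;
- $|p_n|\le\beta$ and $\varrho_n\le\beta$;
- $(v_n)$ is an $\alpha$-pseudo-orbit of $P$ within $\alpha/2$ of $\Lambda$.

Choose a smooth $f\ge1$ equal to $2-\operatorname{dist}(\cdot,\gamma)^2$ near $\gamma$. Put $\mathcal L_1=\mathcal L_0+\kappa f$, with $\kappa>0$ and $\|\kappa f\|_{C^3(\mathcal K)}\le\delta/2$.

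**Lemma 7.** *There is $\delta_1\in(0,\delta/2)$ with the following property. If (8) is $\delta_1$-close to $\mathcal L_1$ and $\bar v\in\gamma\cap\{\sigma=0\}$, then no minimizer from $V_+$ to $0$ satisfies $|v_n-P^n\bar v|\le\beta$ for all large $n$.*

*Proof.* Consider first the limit problem (9) with $\mathcal L=\mathcal L_1$ and $\varepsilon=\varrho=0$. Write $u=e^{i\theta(s)}b(Y)$. The curve $(\gamma,0,0)$ solves (10), and the cost is stationary at $\theta=0$. Its second variation is
$$Q(\theta)=\int e^{-\lambda s}\big(r^2\theta^2+\kappa D^2f(w,w)\big)\,ds,\qquad w'=DX\,w+\theta\,\Gamma b^\perp,\quad w(0)=0.$$
By the computation in Lemma 5, this linear system is controllable in time $s_1$.

Let $\Theta\ge s_1$ be an even multiple of the period of $\gamma$. Let $w_u\ne0$ be a free solution with $w_u(s+\Theta)=e^{\chi\Theta}w_u(s)$. Steer $w$ from $0$ to $w_u(\Theta)$ on $[0,\Theta]$, and follow $w_u$ until $k\Theta$. Then return to $0$ in time $\Theta$, using $e^{k\chi\Theta}$ times a fixed control.

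Since $\lambda=2\chi$, the contributions of the first and last intervals to $Q$ do not depend on $k$. Each of the other $k-1$ intervals contributes the same negative amount. So for some $\bar s$ there is a variation with $w(\bar s)=0$ and $Q<0$.

Now suppose that the lemma fails along a sequence $\delta_1\to0$. Shift the sequences $(\zeta_n)$ by large multiples of the period of $\bar v$, and extract a limit. It is a two-sided orbit of the limit problem within $\beta$ of $(P^n\bar v,0,0)$. By Lemma 6 it equals this orbit. So suitable tails of the minimizers converge to $\gamma$ on $[0,\bar s]$, together with their controls.

Take a finite dimensional space of variations that contains the one above, and on which $\theta\mapsto w(\bar s)$ is onto. On this space, the endpoint maps and normalized costs of the tails converge in $C^2$ to those of the limit problem. The Lagrange multipliers tend to $0$, because the limit cost is stationary. The second order necessary condition passes to the limit, and gives $Q\ge0$ whenever $w(\bar s)=0$. This is a contradiction. ∎

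*End of the proof of Theorem 4.* Approximate $b$ and $\sqrt{\kappa f}$ in $C^3(\mathcal K)$ by polynomials $\tilde b$ and $\tilde g$, and take
$$\mathcal L=|y|^2\Big(\tfrac12(1+|\tilde b|^2)-\langle\tilde b,u\rangle\Big)+\tilde g^2.$$
This is nonnegative for $|u|\le1$. For close approximations and large even $N$, system (8) is $\delta_1$-close to $\mathcal L_1$.

Suppose that minimizers to $0$ are unique on an open subset of $V_+$. In it take a small disk $\mathcal N$ on which $R$ and $\sigma$ are constant, parametrized by $v_0$. By uniqueness and compactness, each $v_n$ is a continuous function of $v_0$.

Choose $v_*\in\Lambda$ within $\alpha$ of all points of $\mathcal N$, and put $v_n=P^nv_*$ for $n<0$. Let $\pi(v_0)\in\Lambda$ be the point whose orbit $\beta/2$-shadows $(v_n)$. Uniqueness of shadowing makes $\pi$ continuous. Its image lies in a fixed unstable arc, since the past of the pseudo-orbit is fixed. Being connected, the image is a point or contains a nontrivial arc.

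In the first case, two points of $\mathcal N$ that differ by a vector of $E^u(\pi(v_0))$ contradict Lemma 6. In the second case, some $\pi(v_0)$ lies in the stable set of $\gamma$, which contradicts Lemma 7.

Hence the points with several minimizers are dense in $V_+$, and $T$ is not differentiable at them. By Lemma 5(a) and the symmetry,
$$S_{x_0}(x_f)=T(x_0)+T(\iota x_f),\qquad x_0\in V_+,\ x_f\in V_-.$$
With the choice of $R_0$, this proves (i).

For (ii), only (A1) remains to be checked. Write $\ell=\ell_0+u_1\ell_1+u_2\ell_2$. Then
$$F_{0i}=2\varepsilon(1-\ell_0)R\,q_i^\perp\,\partial_\xi+\varepsilon(F_0\ell_i-F_i\ell_0)\,\partial_R.$$
So for $R>0$, the determinant in (A1) is a nonzero multiple of
$$R^{-N}\sum_iq_i(F_0\ell_i-F_i\ell_0)=r^2\big(\lambda\langle y,b\rangle-2\big)+O(\delta).$$
By Lemma 4(c), this does not vanish near $\mathcal A$ for small $\delta$. The case $R<0$ follows by symmetry. ∎

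## VII. Conclusions

Under the step two condition (A), the minimum time function with control in a ball is smooth on an open dense subset of $\mathcal R_{x_0}$, for every initial point. For almost every initial point, its singular support there has codimension at least one, and switchings are needed only for targets in a set of codimension at least $m-1$. Without (A), one degenerate point on each minimizer is enough to rule out piecewise $C^1$ regularity, even for polynomial systems in dimension four.

Two questions are not settled here. The first is whether the bound $n-1$ on the singular support in Theorem 2(iii) can fail at exceptional initial points. The second is whether generic systems that do not satisfy (A) have a dense set of points of smoothness.
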